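# The Limits of Uniform Pricing in a Repeated Smart Grid Stackelberg Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cheng, Chen, Wu and Mu gave a pricing formula that makes controllable generation constant at the one-day Nash equilibrium of flexible users. It requires that every user can follow the ideal load shape in proportion to its demand. We study how far this result can be improved when the day is repeated and a price is judged by its worst equilibrium. Users minimize long-run average bills and may correlate their actions. The utility company may use any continuous uniform price that depends on the current day's aggregate load and keeps each bill convex in the user's own schedule.

We construct a price that needs no forecast and no user data. Its worst cost is at most the demand-weighted average, over users, of the least cost possible if everyone had that user's flexibility. Suppose that no single user can block the loads within some margin of the ideal one. Then the proportional condition is necessary as well as sufficient for zero cost. Moreover, our price is exactly optimal when the condition is violated by a sufficiently small amount or, if users can make side payments, by at most the margin. Finally, we give instances in which an affine price removes all variance at the one-day equilibrium, while no price in our class can guarantee to remove more than an arbitrarily small fraction of it under repetition.

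**Index Terms**—Smart grid, demand response, Stackelberg game, repeated game, lower bound, proper scoring rule.

## I. Introduction

Price-based demand response (DR) lets a utility company move flexible consumption toward the hours in which wind and solar power are plentiful. When the price reacts to the load, each user's bill depends on the schedules of the others. Choosing a pricing formula therefore means choosing a game.

Much of the literature evaluates this game at its one-day equilibrium. Mohsenian-Rad et al. [2] divide the daily generation cost in proportion to energy, which makes that equilibrium optimal. Jacquot et al. [3] prove uniqueness and efficiency bounds for hourly billing. Deori et al. [4] and Paccagnan et al. [5] obtain efficiency in large populations, and Harks [6] studies by duality which loads prices can enforce. Our starting point is the model of Cheng, Chen, Wu and Mu [1], in which the company minimizes the variance of controllable generation. They give a formula of cost zero under a condition on the users' power limits, and a numerical method for the remaining cases.

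The same users, however, meet every day. Repetition can sustain good outcomes in DR [7], but by the folk theorem [8] it can also sustain bad ones. Csóka [9] and Csóka, Liu, Rodivilov and Teytelboym [10] developed a way to exclude them: let each agent secure a payoff on its own, and make these payoffs add up to the optimum. Their mechanisms use individual transfers, whereas the company in [1] quotes one price to all users. We know of no earlier result that determines the cost of this restriction in DR.

Our contributions concern the price class and the repeated game defined in Sections II and III.

- We show that, under the condition of [1], its formula has cost zero in every equilibrium of the repeated game. If no single user can block the loads near the ideal one, no price in our class extends this guarantee to any instance outside that condition.
- We give a forecast-free formula with an explicit guarantee on every instance. Under the same non-blocking assumption, we prove matching lower bounds with side payments up to the margin, and without side payments for small violations. The formula adapts Brier's scoring rule [11].
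- For many small users with side payments, we characterize the optimal guarantee on every instance, using Savage's construction of scoring rules [12].
- We construct instances in which repetition can undo almost the entire benefit of DR, even without side payments.

Section II gives the model, Section III the results and Section IV their proofs. Section V contains the example, and Section VI concludes.

## II. Problem Formulation and Assumptions

### A. Stackelberg Game Model

We use the model of [1] with $n\ge2$ flexible users and $T\ge2$ time slots. Write
$$\langle x,y\rangle=\frac1T\sum_{t=1}^T x(t)y(t),\qquad \|x\|^2=\langle x,x\rangle,\qquad \mathbb H=\{y\in\mathbb R^T:\langle\mathbf 1,y\rangle=1\}.$$
Products and quotients of vectors are taken slot by slot.

*Demand side:* User $i$ must consume $g_i>0$ in total, with $0\le\nu_i(t)\le\nu_i^{\max}$. Choose the energy unit so that $\sum_i g_i=T$. Define the user's *share*, *power ratio* and *scaled schedule* by
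$$s_i=g_i/T,\qquad \kappa_i=T\nu_i^{\max}/g_i,\qquad y_i=\nu_i/s_i.$$
The user chooses $y_i\in\Omega_i:=\mathbb H\cap[0,\kappa_i]^T$. We assume $\kappa_i>1$, since a user with $\kappa_i=1$ has no choice and can be counted as regular demand. A profile $y\in\Omega:=\prod_i\Omega_i$ produces the aggregate load
$$x=x(y)=\sum_i s_iy_i\in X:=\sum_i s_i\Omega_i .$$

*Supply side:* Let $w$ be the renewable generation and $r$ the regular demand. Controllable generation is $c=x+r-w$. Its mean $\bar c$ does not depend on $y$. With the ideal load $x^*:=w-r+(1-\langle\mathbf 1,w-r\rangle)\mathbf 1$, we have $c=x-x^*+\bar c\mathbf 1$. The company's cost, the variance of $c$, is therefore
$$u(x)=\|x-x^*\|^2 .$$

*Service side:* The company announces a uniform price $\pi:X\to\mathbb R^T$. User $i$ pays $g_ib_i(y)$, where
$$b_i(y)=\langle\pi(x(y)),y_i\rangle$$
is its *unit bill*. We call $\pi$ *admissible* if it is continuous and each $b_i$ is convex in $y_i$. This is Rosen's setting [13].

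An admissible price may be tailored to all data of the instance, and the price in one slot may depend on the loads in other slots. The class contains the daily rule of [2] and the convex increasing hourly prices of [3]. It also contains all formulas $(x+\widetilde r)/\widetilde w$ with $\widetilde w>0$ considered in [1].

In our notation, the formula of [1] is $\pi^*(x)=(1+1/n)\mathbf 1+x/x^*$. Its condition [1, Eq. (12)] is
$$0<x^*(t)\le\min_i\kappa_i\qquad\text{for all }t.\tag{1}$$
To measure violations of (1), put
$$D_i=\min_{y_i\in\Omega_i}\|y_i-x^*\|,\qquad D=\max_iD_i,\qquad \Delta=\sum_i s_iD_i^2 .$$
Thus $D_i^2$ would be the least possible cost if every user had the power ratio $\kappa_i$. In a mixed population, flexible users can make up for inflexible ones, so $x^*\in X$ is possible even when $\Delta>0$.

### B. Assumptions for the Lower Bounds

For $\rho>0$, let $B=\{x\in\mathbb H:\|x-x^*\|\le\rho\}$.

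- The instance has *margin* $\rho$ if, for every $i$, $y_i\in\Omega_i$ and $x\in B$, the other users have feasible schedules that make the aggregate equal to $x$.
- It has, in addition, *slack* $\mu>0$ if every $x\in B$ is the aggregate of a profile $q\in\Omega$ with $\mu\le q_i(t)\le\kappa_i-\mu$ for all $i,t$.

A positive margin is typical of small users and an interior ideal load. Indeed, suppose $X$ contains the ball of radius $R$ about $x^*$ in $\mathbb H$. Comparing support functions gives the margin $R-\max_i s_i\operatorname{diam}\Omega_i$, whenever this number is positive.

Margin $\rho$ always implies margin $\rho/2$ with some positive slack. For a small fixed $\theta>0$, every point of the smaller ball equals $(1-\theta)x(y)+\theta\mathbf 1$ for some $y\in\Omega$. One can then take $q_i=(1-\theta)y_i+\theta\mathbf 1$.

## III. Analysis of the Repeated Game

### A. Worst-Equilibrium Cost

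The day is repeated forever with the same data and the same formula. Before each day the users may receive private, correlated signals. They then choose schedules simultaneously, and these become public. Each user minimizes the limit superior of its average expected bill.

An *equilibrium* is a signal device together with a Nash equilibrium of the resulting game. Its cost is the limit superior of the average of $\mathbb E u$. Let $W(\pi)$ be the supremum of this cost over all equilibria.

We also consider *side payments*. Together with its schedule, each user then chooses public nonnegative payments to the others, subject to a sufficiently large fixed bound. Let $W_+(\pi)$ be the corresponding supremum. Lemma 4.1 below shows that $W\le W_+$. The company's best guarantees are
$$W^*=\inf_\pi W(\pi),\qquad W_+^*=\inf_\pi W_+(\pi),$$
where $\pi$ ranges over admissible prices.

### B. Main Results

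We first strengthen [1, Theorem 3.1].

**Proposition 3.1.** If (1) holds, then $W(\pi^*)=W_+(\pi^*)=0$.

For general instances, consider the price
$$\pi^Q(t)=2c(t)-\frac{\sum_{t'}x(t')^2}{\sum_{t'}x(t')}.\tag{2}$$
It consists of a spot price and an end-of-day rebate per unit of energy. Both are computed from meter readings, so the company needs no forecast and no user data. A constant may be added to make prices positive.

**Theorem 3.1 (Guarantee of $\pi^Q$).** On every instance, $\pi^Q$ is admissible, and:

i) $W(\pi^Q)\le W_+(\pi^Q)\le\Delta$;

ii) the one-day game has a unique Nash equilibrium, which is strict. Under (1), it is $y_i=x^*$ for all $i$.

The rebate in (2) couples the slots. A slot-by-slot price that uses $x^*$, as in [1], achieves the same bound up to an explicit factor.

**Proposition 3.2.** If $x^*>0$, then $\pi^H=x/(x+x^*)$ is admissible and
$$W_+(\pi^H)\le\frac{\sum_i s_i\kappa_i+\max_t x^*(t)}{\min_t x^*(t)}\,\Delta .$$

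Our main results are the next two theorems.

**Theorem 3.2 (Lower bound with side payments).** If the instance has margin $\rho$, then every admissible $\pi$ satisfies
$$W_+(\pi)\ge\sum_i s_i\min\{D_i,\rho\}^2 .$$
In particular, if $D\le\rho$, then $W_+^*=\Delta$ and $\pi^Q$ is optimal.

The idea is that each user $k$ has a schedule $\sigma_k$ that caps its unit bill whatever the others do. Suppose the population produces the aggregate load $\sigma_k$ on a fraction $s_k$ of the days. Since the price is uniform, the total bill is at most the sum of the users' caps, so this behavior can be sustained. Its cost is at least $\Delta$.

Without side payments, the bill must also be divided acceptably through the schedules themselves. Let
$$\kappa=\min_i\kappa_i,\qquad I=\{i:\kappa_i=\kappa\},\qquad S=\sum_{i\in I}s_i .$$
The sets $\Omega_i$ are nested, so $D_i=D$ for $i\in I$. A *class* is a maximal set of users with the same $(s_i,\kappa_i)$. Let $\underline s$ be the smallest total share of a class.

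**Theorem 3.3 (Lower bound without side payments).** Suppose the instance has margin $\rho$ and slack $\mu$. Put $m=\mu\underline s/2$ and $L=S\min\{D,\rho\}^2$.

i) Every admissible $\pi$ satisfies
$$W(\pi)\ge\frac{L}{(1+\sqrt L/m)^2}.$$

ii) Suppose $S<1$, and put
$$\kappa'=\min_{i\notin I}\kappa_i,\qquad \tau=\min\Big\{\mu,\frac{\kappa'-\kappa}{\kappa-1}\Big\},\qquad \iota=\frac{\min\{1,\kappa-1\}}{\sqrt T}.$$
If $D\le\min\{\rho/2,\ m/2,\ S\tau\iota\}$, then $W^*=\Delta=SD^2$ and $\pi^Q$ is optimal.

The case $S=1$ is trivial, since a positive margin then forces $D=0$.

**Corollary 3.1 (Condition (1) cannot be weakened).** On an instance with a positive margin, the following are equivalent: condition (1); $W^*=0$; $W_+^*=0$.

The last result needs no margin. Split every user into $N$ equal users with the same power ratio, and let $W_+^N$ be the resulting worst cost. This leaves $X$ unchanged. Let $\Pi$ be the set of prices that are admissible for all large $N$.

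**Theorem 3.4 (Many small users with side payments).** On every instance,
$$\inf_{\pi\in\Pi}\ \lim_{N\to\infty}W_+^N(\pi)=\inf_V\ \sum_i s_i\min_{\Omega_i}V,$$
where $V$ ranges over the convex functions $\mathbb H\to\mathbb R$ with $V\ge u$ on $X$.

*Remark 1:* The lower bounds concern the worst equilibrium. They do not assert that the users prefer it to the one-day equilibrium. They also do not cover individual tariffs or prices that depend on earlier days.

## IV. Proofs of Main Results

Fix an admissible price. Define the *security level* of user $i$ by
$$v_i=\min_{y_i}\max_{y_{-i}}b_i(y).$$
Let $\sigma_i$ attain the minimum, and write $\sigma=(\sigma_1,\dots,\sigma_n)$. We use the following version of the folk theorem [8].

**Lemma 4.1.** With $P$ ranging over probability distributions on $\Omega$,
$$W(\pi)=\max\{\mathbb E_Pu:\ \mathbb E_Pb_i\le v_i\text{ for all }i\},$$
$$W_+(\pi)=\max\Big\{\mathbb E_Pu:\ \mathbb E_P\langle\pi(x),x\rangle\le\sum_i s_iv_i\Big\}.$$

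The proof is in Appendix A. Note that $\langle\pi(x),x\rangle=\sum_i s_ib_i$.

### A. Proofs of the Upper Bounds

These proofs use the principle of [9], [10] that individual guarantees can be added.

*Proof of Proposition 3.1:* Omit the constant $1+1/n$ from the price. By (1), every user can choose $y_i=x^*$. Its unit bill is then $\langle x/x^*,x^*\rangle=1$ for every $x$, so $v_i\le1$. With $e=x-x^*$, which has mean zero,
$$\langle x/x^*,x\rangle=1+\langle e,e/x^*\rangle .$$
Hence every distribution allowed by Lemma 4.1 has $e=0$ almost surely. ∎

*Proof of Theorem 3.1:* In our units, $\pi^Q=2(x-x^*)+(2\bar c-\|x\|^2)\mathbf 1$. With the constant $\gamma=2\bar c-\|x^*\|^2$, expansion gives
$$\langle\pi^Q(x),z\rangle=\|z-x^*\|^2-\|z-x\|^2+\gamma\qquad(z\in\mathbb H).\tag{3}$$
The quadratic part of $b_i$ in $y_i$ is $[1-(1-s_i)^2]\|y_i\|^2$. So $b_i$ is strictly convex in $y_i$, and the price is admissible.

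i) Choosing the point of $\Omega_i$ nearest to $x^*$ gives $v_i\le D_i^2+\gamma$. Taking $z=x$ in (3) gives $\langle\pi^Q(x),x\rangle=u(x)+\gamma$. Lemma 4.1 now gives $W_+\le\Delta$.

ii) Let
$$\Phi(y)=\|x(y)-x^*\|^2+\sum_i\frac{s_i^2}{1-s_i}\|y_i-x^*\|^2 .$$
By (3),
$$\nabla_{y_i}b_i=2s_i(y_i-x^*)+2(1-s_i)(x-x^*)=\frac{1-s_i}{s_i}\nabla_{y_i}\Phi .$$
The Nash conditions are therefore the optimality conditions of the strictly convex function $\Phi$ on $\Omega$, which has exactly one minimizer. Strictness follows from the strict convexity of each $b_i$. Under (1), the profile $y_i=x^*$ is feasible and has $\Phi=0$. ∎

*Proof of Proposition 3.2:* The contribution of slot $t$ to $Tb_i$ is $y_i(t)-x^*(t)y_i(t)/(s_iy_i(t)+A)$, where $A>0$ does not depend on $y_i$. This is convex in $y_i(t)$.

For $z\in\mathbb H$, put $e=x-x^*$, $f=z-x^*$ and $h=x+x^*$. Then $2\pi^H=\mathbf 1+e/h$ and $z=h/2+f-e/2$. Since $e$ has mean zero,
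$$4\langle\pi^H(x),z\rangle-2=\langle f^2-(f-e)^2,\ \mathbf 1/h\rangle .$$
Taking for $z$ the point of $\Omega_i$ nearest to $x^*$ gives $4v_i-2\le D_i^2/\min_t x^*(t)$. For $z=x$, the right side is at least $u(x)/(\sum_i s_i\kappa_i+\max_t x^*(t))$. Lemma 4.1 completes the proof. ∎

### B. Proofs of Theorems 3.2, 3.3 and Corollary 3.1

Replacing $\pi$ by $\lambda\pi+\gamma\mathbf 1$, with constants $\lambda>0$ and $\gamma$, turns $b_i$ into $\lambda b_i+\gamma$ and $v_i$ into $\lambda v_i+\gamma$. It changes neither $W$, $W_+$ nor $\sigma$. We call this a *normalization*.

**Lemma 4.2.** Let $\omega>W(\pi)$. There are weights $a_i>0$, constant on classes and summing to one, such that after a normalization
$$\sum_i a_iv_i=\omega,\qquad u(x(y))\le\langle\pi(x(y)),z(y)\rangle\quad\text{for all }y\in\Omega,\tag{4}$$
where $z(y):=\sum_i a_iy_i$. If $\omega>W_+(\pi)$, one can take $a_i=s_i$.

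The proof is in Appendix B. The next lemma uses the uniformity of the price to transfer one user's guarantee to a whole profile.

**Lemma 4.3.** Suppose the instance has margin $\rho$, and (4) holds with $\omega<\rho^2$.

i) If $z(y)=z(\sigma)$, then $u(x(y))\le\omega$.

ii) If $v_k<\rho^2$, then some $y\in\Omega$ has $z(y)=\sigma_k$, and every such $y$ has $u(x(y))\le v_k$.

In particular, $v_k\ge0$ for every $k$.

*Proof:* Define a convex function on $\mathbb H$ by
$$V(z)=\max_{x\in B}\langle\pi(x),z\rangle .$$
By the margin, every $x\in B$ can occur while user $i$ plays $\sigma_i$. Hence $V(\sigma_i)\le v_i$, and convexity gives $V(z(\sigma))\le\omega$.

Let $C=\{z\in\mathbb H:V(z)<\rho^2\}$ and $Y=\{y\in\Omega:z(y)\in C\}$. Both sets are convex, and $\sigma\in Y$. By (4),
$$u(x(\sigma))\le\sum_i a_ib_i(\sigma)\le\omega<\rho^2 .$$
Whenever $x(y)\in B$, (4) also gives $u(x(y))\le V(z(y))$. So no $y\in Y$ has $u(x(y))=\rho^2$. Since $Y$ is connected, $u(x(y))<\rho^2$ throughout $Y$. Consequently,
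$$u(x(y))\le V(z(y))<\rho^2\qquad\text{for all }y\in Y.\tag{5}$$
This proves i).

Next we show that $C\subseteq z(\Omega)$. Otherwise the convex set $C$, which meets the compact convex set $z(\Omega)$, contains a boundary point $z(y)$ of it relative to $\mathbb H$. Some linear functional that is nonconstant on $\mathbb H$ attains its maximum over $z(\Omega)$ at $z(y)$. All $a_i$ are positive, so each $y_i$ maximizes this functional over $\Omega_i$. Then $x(y)$ maximizes it over $X$. But (5) places $x(y)$ in the relative interior of $B\subseteq X$, a contradiction.

If $v_k<\rho^2$, then $\sigma_k\in C\subseteq z(\Omega)$, and (5) gives ii). ∎

*Proof of Theorem 3.2:* The bound is immediate if $W_+(\pi)\ge\rho^2$. Otherwise take $W_+(\pi)<\omega<\rho^2$, and apply Lemma 4.2 with $a_i=s_i$. Then $z(y)=x(y)$.

By Lemma 4.3, each $k$ has either $v_k\ge\rho^2$ or $v_k\ge u(\sigma_k)\ge D_k^2$. Therefore
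$$\omega=\sum_k s_kv_k\ge\sum_k s_k\min\{D_k,\rho\}^2 .$$
Let $\omega\downarrow W_+(\pi)$. The last assertion follows from Theorem 3.1. ∎

Without side payments, the weights $a_i$ need not equal the shares. We show that they cannot be much smaller when the cost is low.

**Lemma 4.4.** Suppose the instance has margin $\rho$ and slack $\mu$, and let $a$ be given by Lemma 4.2 with $\omega<\rho^2$. Then $a_i\ge(1-\sqrt\omega/m)s_i$ for every $i$.

*Proof:* Put $\alpha_i=a_i/s_i$, so that $\alpha_{\max}\ge1$. There is nothing to prove if all $\alpha_i$ are equal. Otherwise let $J$ and $J'$ be classes on which $\alpha_i$ is smallest and largest, with total shares $s_J$ and $s_{J'}$.

Let $\zeta$ have $\lfloor T/2\rfloor$ entries equal to $\mu\underline s$, as many equal to $-\mu\underline s$, and one zero entry if $T$ is odd. It has mean zero and $\|\zeta\|\ge m$.

By Lemma 4.3, $x(\sigma)\in B$. Choose a profile $q$ with slack $\mu$ and aggregate $x(\sigma)$. Define
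$$q_i^\pm=\begin{cases}q_i\pm\zeta/s_J,& i\in J,\\ q_i\mp\zeta/s_{J'},& i\in J',\\ q_i,&\text{otherwise.}\end{cases}$$
Both profiles are feasible and have aggregate $x(\sigma)$. By convexity, the profiles
$$y_i^\pm=\sigma_i+\frac{\alpha_{\min}}{\alpha_i}(q_i^\pm-\sigma_i)$$
are also feasible. They satisfy
$$z(y^\pm)-z(\sigma)=\alpha_{\min}\sum_i s_i(q_i^\pm-\sigma_i)=0,$$
$$x(y^+)-x(y^-)=2\Big(1-\frac{\alpha_{\min}}{\alpha_{\max}}\Big)\zeta .$$
By Lemma 4.3 i), both aggregates lie within $\sqrt\omega$ of $x^*$. Hence
$$\alpha_{\min}\ge\frac{\alpha_{\min}}{\alpha_{\max}}\ge1-\frac{\sqrt\omega}{m}.\qquad∎$$

*Proof of Theorem 3.3:* i) The bound is immediate if $W(\pi)\ge\rho^2$. Otherwise take $W(\pi)<\omega<\rho^2$, apply Lemma 4.2, and put $a_I=\sum_{i\in I}a_i$.

For $k\in I$, every user can play $\sigma_k$. This profile has $z(y)=x(y)=\sigma_k$. Lemma 4.3 therefore gives
$$v_k\ge\min\{\rho^2,u(\sigma_k)\}\ge\min\{\rho,D\}^2\qquad(k\in I).\tag{6}$$
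The other security levels are nonnegative. With Lemma 4.4, we obtain
$$\omega\ge a_I\min\{\rho,D\}^2\ge(1-\sqrt\omega/m)L.\tag{7}$$
Since $\sqrt p\ge p$ for $p\in[0,1]$, it follows that $\sqrt\omega\ge(1-\sqrt\omega/m)\sqrt L$. This is also true when the bracket is negative. Rearrange and let $\omega\downarrow W(\pi)$.

ii) Since $x^*\in X$, and no entry of a vector exceeds $\sqrt T$ times its norm,
$$0\le x^*(t)\le\kappa+\sqrt T D\le\kappa+\tau(\kappa-1)\le\kappa' .$$
So $D_i=0$ for $i\notin I$, and $\Delta=SD^2$. By Theorem 3.1, it remains to exclude $W(\pi)<\omega<SD^2$.

Suppose such $\pi$ and $\omega$ exist, so that $D>0$, and apply Lemma 4.2. Since $D\le m/2$, Lemma 4.4 gives $a_I\ge S/2$. The first inequality in (7) gives $a_I<S$. Put $\varepsilon=\tau(S-a_I)$, and note that $\tau\le\mu\le1$.

Fix $k\in I$ with $v_k<\rho^2$. By (6), $\sigma_k\in B$, so the slack gives $\sigma_k(t)\ge\mu$ for all $t$. Define
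$$y_i=\begin{cases}\sigma_k+\tau(1-a_I)(\mathbf 1-\sigma_k),& i\in I,\\ \sigma_k-\tau a_I(\mathbf 1-\sigma_k),& i\notin I.\end{cases}$$
The first schedule is a convex combination of $\sigma_k$ and $\mathbf 1$. The second has entries between $\mu-\tau\ge0$ and $\kappa+\tau(\kappa-1)\le\kappa'$. Thus $y\in\Omega$, and
$$z(y)=\sigma_k,\qquad x(y)=(1-\varepsilon)\sigma_k+\varepsilon\mathbf 1 .$$

The set $\Omega_k$ contains the ball of radius $\iota$ about $\mathbf 1$ in $\mathbb H$. By convexity, it contains the ball of radius $\varepsilon\iota$ about $x(y)$. Since $x^*$ is at distance $D>0$ from $\Omega_k$, we get $\|x(y)-x^*\|\ge D+\varepsilon\iota$. By Lemma 4.3 ii), every $k\in I$ therefore satisfies
$$v_k\ge\min\{\rho^2,(D+\varepsilon\iota)^2\}.$$

Now $a_I\rho^2\ge2SD^2$. Also $2a_I\tau\iota\ge S\tau\iota\ge D$, so
$$a_I(D+\varepsilon\iota)^2\ge a_ID^2+2a_I\tau\iota D(S-a_I)\ge SD^2 .$$
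Hence $\omega\ge\sum_{k\in I}a_kv_k\ge SD^2$, a contradiction. ∎

*Proof of Corollary 3.1:* Condition (1) gives $W_+^*=0$ by Proposition 3.1, and this gives $W^*=0$. Conversely, $B\subseteq X$ forces $x^*>0$. If (1) fails, then $D>0$. After halving the margin there is a positive slack, so Theorem 3.3 i) gives $W^*>0$. ∎

### C. Proof of Theorem 3.4

Fix $\pi\in\Pi$ and put
$$V_\pi(z)=\max_{x\in X}\langle\pi(x),z\rangle,\qquad \beta=\sum_i s_i\min_{\Omega_i}V_\pi .$$
Let $\beta_N$ be the share-weighted average security level after splitting. When one small user's schedule is fixed, the attainable aggregates form a subset of $X$ at Hausdorff distance $O(1/N)$ from $X$, uniformly in that schedule. By uniform continuity of $\pi$, we have $\beta_N\le\beta$ and $\beta_N\to\beta$.

By Lemma 4.1, $W_+^N(\pi)=\varphi(\beta_N)$, where
$$\varphi(p)=\max\{\mathbb Eu:\ \mathbb E\langle\pi(x),x\rangle\le p\}.$$
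The maximum is over distributions on $X$. Finitely supported ones suffice by Carathéodory's theorem, and they lift to profiles.

The function $\varphi$ is concave on $[p_0,\infty)$, where $p_0=\min_X\langle\pi(x),x\rangle\le\beta_N$. If $\beta>p_0$, it is continuous at $\beta$. If $\beta=p_0$, then $\beta_N=\beta$. In both cases $W_+^N(\pi)\to\varphi(\beta)$. The minimax theorem stated in the Appendix gives
$$\varphi(\beta)=\inf_{\lambda\ge0}(\lambda\beta+\gamma_\lambda),\qquad \gamma_\lambda=\max_{x\in X}\big[u(x)-\lambda\langle\pi(x),x\rangle\big].$$
Each function $\lambda V_\pi+\gamma_\lambda$ is convex and at least $u$ on $X$. This proves "$\ge$".

Conversely, let $V$ be convex with $V\ge u$ on $X$. Convolve it with a symmetric smooth probability kernel of small support, and add a small positive multiple of $\|\cdot\|^2$. These operations increase $V$ by an arbitrarily small amount on compact sets. We may thus assume that $V$ is smooth and strongly convex.

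Following [12], define $\pi$ by
$$\langle\pi(x),z\rangle=V(x)+\langle\nabla V(x),z-x\rangle\qquad(z\in\mathbb H).$$
For a user of share $s$, the Hessian of the unit bill in its own schedule is $s(2-s)\nabla^2V(x)+O(s^2)$, uniformly over profiles. Hence $\pi\in\Pi$. Convexity gives $v_i\le\min_{\Omega_i}V$, while $\langle\pi(x),x\rangle=V(x)\ge u(x)$. Lemma 4.1 proves "$\le$". ∎

## V. An Example without Condition (1)

If all users consume at a constant rate, the cost is $u(\mathbf 1)=\operatorname{Var}(w-r)$. Since $\mathbf 1\in\Omega_i$ for every $i$, Theorem 3.1 gives $W^*\le\operatorname{Var}(w-r)$. The factor one in this bound cannot be lowered, even when the one-day problem has a perfect solution.

Take $n\ge8$ users with equal demands. Four are *fast*, with $\kappa_i=2$. The others are *slow*, with $\kappa_i=1+n^{-2}$. Let
$$\xi=\Big(1,-\frac1{T-1},\dots,-\frac1{T-1}\Big),\qquad w-r=x^*=\mathbf 1+\frac{\xi}{n}.$$

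**Theorem 5.1.** On this instance, an affine price of the family in [1] has a unique one-day Nash equilibrium, and its cost is zero. Nevertheless,
$$W_+^*\ge\Big(1-\frac6n\Big)\operatorname{Var}(w-r)\quad\text{for all }T\ge2,$$
$$W^*\ge\Big(1-\frac7n\Big)\operatorname{Var}(w-r)\quad\text{for all }T>n^6 .$$

*Proof:* We have $\|\xi\|^2=1/(T-1)$. Every mean-zero vector $e$ satisfies $\langle\xi,e\rangle=e(1)/(T-1)$. By the Cauchy–Schwarz inequality and symmetry,
$$|e(t)|\le\sqrt{T-1}\,\|e\|\qquad\text{for all }t.\tag{8}$$

*One-day game.* Let the slow users play $\mathbf 1+n^{-2}\xi$. Let the fast users play $y_F=\mathbf 1+\theta\xi$, where
$$\theta=\frac14\Big(1-\frac{n-4}{n^2}\Big)\in\Big(n^{-2},\frac14\Big).$$
This profile is feasible and has aggregate $x^*$.

Under the price $\pi(x)=x-x^*-y_F/n$, the gradient of $b_i$ in $y_i$ at this profile is $(y_i-y_F)/n$. It vanishes for fast users. For slow users it is a negative multiple of $\xi$, and their schedule maximizes $\langle\xi,\cdot\rangle$ over $\Omega_i$. So the profile is a Nash equilibrium. It is unique by [1, Proposition 3.2], which gives uniqueness for every price $(x+\widetilde r)/\widetilde w$ with $\widetilde w>0$.

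*Margin and slack.* Put $\rho=1/(n\sqrt{T-1})$, so that $\rho^2=\operatorname{Var}(w-r)$. By (8), every $x\in B$ has $|x(t)-1|\le2/n$. Given a user $i$ and its schedule $y_i$, let three other fast users play
$$\mathbf 1+\frac n3\Big(x-\mathbf 1-\frac{y_i-\mathbf 1}{n}\Big),$$
and let all remaining users play $\mathbf 1$. The displayed schedule has entries in $[0,2]$, and the aggregate is $x$. The instance therefore has margin $\rho$.

Every $x\in B$ also results when the slow users play $\mathbf 1$ and the four fast users play $\mathbf 1+\frac n4(x-\mathbf 1)$. The latter schedule has entries in $[1/2,3/2]$. So we can take $\mu=n^{-2}$. Since $\underline s=4/n$, we have $m=2n^{-3}$.

*Repeated game.* We have $S=1-4/n$. Applying (8) to the first slot gives $D\ge(1-1/n)\rho$, and the schedule $\mathbf 1+n^{-2}\xi$ attains this distance. Hence
$$L=SD^2\ge(1-6/n)\rho^2,$$
and Theorem 3.2 gives the first bound.

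If $T>n^6$, then $\sqrt L/m\le\rho/m\le1/(2n)$. Theorem 3.3 i) gives $W^*\ge(1-1/n)L\ge(1-7/n)\rho^2$. ∎

## VI. Conclusion

On instances with a positive margin, the condition of [1] marks exactly where an admissible uniform price can guarantee constant controllable generation under repeated play. Outside it, the optimal guarantee is $\sum_i s_iD_i^2$ in the ranges covered by Theorems 3.2 and 3.3. The forecast-free formula (2) attains this value. In these ranges, spare power among the more flexible users does not offset the limits of the others.

Three questions remain open: the exact value without side payments for large violations, the exact value among slot-by-slot prices, and the corresponding lower bounds under discounting.

## Appendix

We use the following case of Sion's minimax theorem [14]. Let $K$ and $K'$ be convex subsets of topological vector spaces, one of them compact. If $f$ is continuous in each variable, concave on $K$ and convex on $K'$, then $\sup_K\inf_{K'}f=\inf_{K'}\sup_Kf$. Distributions on a compact set carry the weak topology, in which they form a compact set.

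### A. Proof of Lemma 4.1

Both feasible sets are compact and contain the point mass at $\sigma$, so the maxima exist.

Consider any equilibrium. User $i$ could play $\sigma_i$ every day and make no payments. Its long-run unit bill, net of payments, is therefore at most $v_i$. Average the laws of the daily profiles over the first $M$ days. Choose a subsequence along which the equilibrium's cost is attained and these averages converge to some $P$.

Without side payments, $\mathbb E_Pb_i\le v_i$ for each $i$. With side payments, the payments cancel in the share-weighted sum, so $\sum_i s_i\mathbb E_Pb_i\le\sum_i s_iv_i$. This proves "$\le$" in both formulas.

Conversely, let $P$ satisfy the relevant constraints. Without side payments, put $\beta_i=\mathbb E_Pb_i$. With side payments, put
$$\beta_i=v_i-\sum_j s_j(v_j-\mathbb E_Pb_j).$$
Then $\sum_i s_i\beta_i=\sum_i s_i\mathbb E_Pb_i$, so fixed daily payments give user $i$ the expected net unit bill $\beta_i$. In both cases $\beta_i\le v_i$.

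Since $b_i$ is convex in $y_i$, the minimax theorem gives a distribution $Q_i$ of the other users' schedules such that
$$\mathbb E_{Q_i}b_i(y_i,y_{-i})\ge v_i\qquad\text{for every }y_i\in\Omega_i .$$
Each day, the device publicly draws a profile from $P$. For each $i$, it also draws from $Q_i$ and shows the result to everyone except $i$. All draws are independent.

On a *normal* day, users follow the public draw and make the fixed payments. If someone departs on normal day $d$, the departing user $i$ of least index is punished for the next $d$ days. During these days the others follow the draws from $Q_i$, user $i$ is prescribed $\sigma_i$, no payments are prescribed, and departures are ignored. Normal play then resumes.

Suppose all users except $i$ comply. Among the first $M$ days, user $i$ can depart on at most $1+\log_2M$ normal days. Whether a day is normal is determined before that day's draws. Conditional on the past, compliance on a normal day has expected net unit bill $\beta_i$, and a departure saves at most a constant. On a punishment day the expected net unit bill is at least $v_i\ge\beta_i$.

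The expected total over $M$ days is thus at least $M\beta_i-O(\log M)$, so no deviation is profitable. The same argument applies after any history, because the remainder of a punishment is finite. We obtain an equilibrium of cost $\mathbb E_Pu$. ∎

### B. Proof of Lemma 4.2

By Lemma 4.1 and the minimax theorem,
$$W(\pi)=\inf_{\ell\in\mathbb R^n_{\ge0}}G(\ell),\qquad G(\ell)=\max_{y\in\Omega}\Big[u(x(y))-\sum_i\ell_i\big(b_i(y)-v_i\big)\Big].$$
The function $G$ is continuous, so some $\ell$ with positive entries has $G(\ell)\le\omega$. It is also convex and invariant under permutations within classes. By averaging, we may take $\ell$ constant on classes.

Put
$$\lambda=\sum_i\ell_i,\qquad a_i=\ell_i/\lambda,\qquad \gamma=\omega-\sum_i\ell_iv_i .$$
Then $u\le\sum_i a_i(\lambda b_i+\gamma)$ on $\Omega$, and $\sum_i a_i(\lambda v_i+\gamma)=\omega$. These are the relations (4) for the price $\lambda\pi+\gamma\mathbf 1$.

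For $W_+$ there is only one constraint, and the same argument applies with $\ell_i=\lambda s_i$. ∎
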